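\documentclass[11pt]{article}
\usepackage[top=3.5cm,left=1.9cm,right=1.9cm,bottom=4.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Fractal dimension, aliasing and samples of the Weierstrass function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how much of the fractal dimension of the Weierstrass function $W(x)=\sum_n b^{-\alpha n}\cos(2\pi(b^nx+\theta_n))$, with $b\ge2$ an integer, survives in its samples $\{(j/q,W(j/q))\}$. For $3/4\le\alpha<1$, every choice of phases and every sampling rate $q$, we prove that the proportion of pairs of distinct samples within distance $r\le1$ is comparable to $r^{2-\alpha}$, down to a constant multiple of the grid spacing. This determines the order of the discrete $s$-energy for all $s>0$, and shows that the discrete Hausdorff dimension is $2-\alpha$. For all $0<\alpha<1$ we obtain the same dimension along the powers of $b$ for all phases, and along all $q$ for almost all phases. These results extend to sums $W(x_1)+\dots+W(x_{d-1})$. On the other hand, if the cosine is replaced by a Baire generic $C^\ell$ function, $\ell\ge2$, and $\alpha\le1/(2\ell+1)$, then the discrete dimension is strictly smaller than the Hausdorff dimension of the graph.
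\end{abstract}

\section{Introduction}

A time series reaches the analyst as a finite list of numbers, recorded at a rate that has nothing to do with the structure of the signal. The theorems that describe rough signals are about curves. Anyone who computes a fractal dimension from data therefore relies on the belief that the samples inherit the dimension of the curve. A rough signal oscillates at frequencies far above any sampling rate, and sampling folds these oscillations back onto the low frequencies. Because of this effect, known as aliasing, the belief needs proof.

Betti et al.\ \cite{B22} gave the question a precise form. They measure a finite set by its discrete $s$-energy (see also \cite{IRU}), and define the dimension of a family of sets as the supremum of those $s$ for which the energies stay bounded. Their model for volatile data is the sampled graph of
\begin{equation}\label{W}
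W(x)=\sum_{n=0}^\infty b^{-\alpha n}\cos(2\pi(b^nx+\theta_n)),\qquad 0<\alpha<1.
\end{equation}
Following Hunt \cite{H98}, they choose the phases $\theta_n$ at random and bound the expected energy for $s<2-\alpha$. This gives no information about a prescribed signal, such as the classical Weierstrass function, whose phases are all zero.

For the curve itself, removing the randomness took a long time. For integer $b$ and zero phases, the graph has Hausdorff dimension $2-\alpha$. This was proved by Bara\'nski, B\'ar\'any and Romanowska \cite{BBR} in a range of parameters, and by Shen \cite{S18} in general. The cosine was replaced by analytic functions in \cite{RS21} and by finitely smooth ones in \cite{LPTX}. The recent preprints \cite{P1,P2,P3} go further, treating Hausdorff and Assouad dimensions and slices of such graphs.

These results do not decide the question for the samples. Moving $x$ to the nearest point $j/q$ can move $W(x)$ by about $q^{-\alpha}$. So the curve describes the data set only at scales above $q^{-\alpha}$, while the energy sees every scale down to $1/q$. For instance, the discrete dimension can equal $2-\alpha$ only if
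\begin{equation}\label{neighbors}
\#\left\{0\le j<q:\ \left|W\left(\tfrac{j+1}{q}\right)-W\left(\tfrac jq\right)\right|\le\tfrac1q\right\}\le q^{\alpha+o(1)}.
\end{equation}
All frequencies $b^n\le q^{1/\alpha}$ matter here, and those larger than $q$ enter through their residues modulo $q$. Thus \eqref{neighbors} is a lattice point problem, which has to be solved for every modulus.

\subsection{Structure of the paper}

Section \ref{results} contains the definitions and statements. Section \ref{tools} proves two estimates for lacunary sums, and Sections \ref{mainproof}--\ref{dropproof} deduce the theorems. Throughout, $b\ge2$ is an integer.

\vskip.125in

{\bf Theoretical results:} For $3/4\le\alpha<1$, we find the order of magnitude of the discrete $s$-energy of the samples of $W$ for every $s>0$, every $q$ and every sequence of phases (Theorem \ref{main}). In particular the discrete dimension is $2-\alpha$, and the count in \eqref{neighbors} is $O(q^\alpha)$. For all $0<\alpha<1$, we obtain the dimension $2-\alpha$ if either $q$ runs over the powers of $b$ or the phases are typical (Theorem \ref{allalpha}). We also show that aliasing can lower the dimension, when $\alpha$ is small and the cosine is replaced by a generic finitely smooth function (Theorem \ref{drop}).

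\vskip.125in

{\bf Methods:} We make no attempt to understand the residues $b^n \bmod q$. Instead, we prove that the unaliased terms produce square root cancellation against every linear phase. This gain pays for the aliased terms, whatever they are. The cancellation comes from a counting lemma, which has a short proof by entropy.

\vskip.125in

{\bf Future directions:} For prescribed phases, all $q$ and $\alpha<3/4$, we fall short of the exact dimension, and prove only a lower bound strictly larger than $1$. We expect the answer for the cosine to be $2-\alpha$ in all cases. By Theorem \ref{drop}, a proof would have to use more and more derivatives of the cosine as $\alpha\to0$.

\section{Discrete dimension of sampled graphs}\label{results}

\subsection{Definitions and core results}

Let $d\ge2$. For a bounded function $f$ on $[0,1]^{d-1}$ and an integer $q\ge2$, put
$$G_q(f)=\left\{(j/q,f(j/q)):\ j\in\Z^{d-1}\cap[0,q)^{d-1}\right\}.$$
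The \emph{discrete $s$-energy} and the \emph{correlation sum} \cite{GP} of this set are
$$I_s(G_q(f))=q^{-2(d-1)}\sum_{p\ne p'}|p-p'|^{-s},\qquad
\Co_q(r)=q^{-2(d-1)}\,\#\{(p,p'):\ 0<|p-p'|\le r\},$$
where $p,p'$ range over $G_q(f)$. For $s>0$ they are related by
\begin{equation}\label{layer}
I_s(G_q(f))=s\int_{1/q}^\infty\Co_q(r)\,r^{-s-1}\,dr.
\end{equation}

\begin{definition}[\cite{B22}]
Let $\mathcal Q$ be an infinite set of integers $q\ge2$. The discrete Hausdorff dimension of the samples of $f$ along $\mathcal Q$ is
$$\dim(f,\mathcal Q)=\sup\Big\{s\in[0,d]:\ \sup_{q\in\mathcal Q}I_s(G_q(f))<\infty\Big\}.$$
We write $\dim(f)$ when $\mathcal Q$ consists of all $q\ge2$.
\end{definition}

An affine rescaling of the values of $f$ changes the energies by bounded factors, so we do not insist that $f$ take values in $[0,1]$. Except in Theorem \ref{drop}, we take
$$f(x)=W(x_1)+\dots+W(x_{d-1}),\qquad D=d-\alpha,$$
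with $W$ as in \eqref{W}. The basic case is $d=2$, where $f=W$. The function $f$ is H\"older continuous of order $\alpha$, uniformly in the phases.

We write $X\lesssim Y$ if $X\le CY$, and $X\approx Y$ if $X\lesssim Y\lesssim X$. Constants may depend on fixed parameters such as $b,\alpha,d,s,\epsilon$, but never on $q$. They do not depend on the phases, except in the almost sure statement of Theorem \ref{allalpha}(ii).

\begin{theorem}\label{main}
Let $3/4\le\alpha<1$, and let the phases be arbitrary. There is a constant $C$ such that for every $q\ge2$,
$$\Co_q(r)\lesssim r^D\quad\text{for all } r>0,\qquad \Co_q(r)\approx r^D\quad\text{for } C/q\le r\le1.$$
Consequently,
$$I_s(G_q(f))\approx\begin{cases}1,&0<s<D,\\ \log q,&s=D,\\ q^{s-D},&s>D,\end{cases}$$
and $\dim(f)=D$.
\end{theorem}

Since $\Co_q(r)=0$ for $r<1/q$, the range of scales is best possible up to the value of $C$. The theorem rests on a statement about a single lag. Let $\PR_j$ and $\EX_j$ denote proportion and average over $0\le j<q$. For an integer $1\le h\le q/2$, set
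$$\mathrm p_{q,h}(y,v)=\PR_j\left(\left|W\left(\tfrac{j+h}q\right)-W\left(\tfrac jq\right)-y\right|\le v\right).$$
With $\delta=h/q$, the increments here are $O(\delta^\alpha)$. The next result says that they are evenly spread down to the much smaller scale $\delta$.

\begin{theorem}\label{increments}
Let $3/4\le\alpha<1$. There are $c,C,\sigma>0$, with $\alpha(1+\sigma)<1$, such that for all phases, all $1\le h\le q/2$, all $y\in\R$ and all $v'\ge v\ge\delta=h/q$,
\begin{align}
\mathrm p_{q,h}(y,v)&\le Cv\,\delta^{-\alpha},\label{upper}\\
\frac{\mathrm p_{q,h}(y,v)}{v}&\ge c\,\frac{\mathrm p_{q,h}(y,v')}{v'}-C(v')^\sigma\delta^{-\alpha(1+\sigma)}.\label{flat}
\end{align}
\end{theorem}

We now turn to the full range of exponents.

\begin{theorem}\label{allalpha}
Let $0<\alpha<1$.
\begin{itemize}
\item[(i)] For all phases, $\dim(f,\{b,b^2,b^3,\dots\})=D$.
\item[(ii)] If the phases are independent and uniform on $[0,1]$, then almost surely $\dim(f)=D$.
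\item[(iii)] For all phases,
$$d-1+\frac{\alpha(1-\alpha)}{2\alpha+(1-\alpha)\log_2b}\le\dim(f)\le D.$$
\end{itemize}
\end{theorem}

\begin{remark}
For $d=2$, part (ii) is asserted in the proof of \cite[Theorem 9]{B22}. The argument there bounds $\sup_q\EX I_s$, which does not by itself bound $\sup_qI_s$, so we include a proof. For $d\ge3$, that paper uses the function $W(x_1)$. Its samples have about $q^{d-1}$ pairs at distance exactly $1/q$, so their energy is $\gtrsim q^{s-d+1}$ and their dimension is only $d-1$. This is why we sum over all the coordinates.
\end{remark}

Our last theorem shows that the dimension of the samples can differ from that of the curve. Let $\T=\R/\Z$, and for $\varphi:\T\to\R$ put $W_\varphi(x)=\sum_{n\ge0}b^{-\alpha n}\varphi(b^nx)$.

\begin{theorem}\label{drop}
Let $d=2$, let $0<\alpha<1$, and let $\ell\ge2$ be an integer. For all $\varphi$ in a dense $G_\delta$ subset of $C^\ell(\T)$, the graph of $W_\varphi$ has Hausdorff dimension $2-\alpha$, while
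$$\dim(W_\varphi)\le\dim(W_\varphi,\{b^N-1:N\ge2\})\le2-\frac{1-\alpha}{(2-\alpha)(\ell-\alpha)}.$$
The right side is smaller than $2-\alpha$ if $\alpha\le1/(2\ell+1)$.
\end{theorem}

The assertion about the Hausdorff dimension is a consequence of \cite{LPTX}. The new part is the upper bound, which is in the spirit of Jarn\'ik's convex curves through many lattice points \cite{J26}.

\subsection{Two estimates for lacunary sums}\label{twoestimates}

Write $e(x)=e^{2\pi\mathrm ix}$. Fix $K\ge1$, and call a complex sequence $z$ \emph{admissible} if $K^{-1}\le|z_l|\le K$ for all $l$. For $0<\kappa<1$, put
$$S_z^n(x)=\re\sum_{l=1}^nz_l\,\kappa^l\,e(x/b^l).$$

\begin{lemma}\label{count}
Let $\epsilon>0$. For every admissible $z$, every $n$ and every interval $J$ of length $\kappa^n$,
$$\#\{0\le i<b^n:\ S^n_z(i)\in J\}\le C\,b^{\epsilon n}\max\{1,(b\kappa)^n\},$$
where $C$ depends only on $b,\kappa,K,\epsilon$.
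\end{lemma}

These sums parametrize the fibers of Tsujii's solenoidal attractors \cite{T01}, and their non-concentration is the heart of \cite{BBR,S18,RS21}. The lemma belongs to the continuous theory. It is close in spirit to the results of \cite{P1,P2,P3}, and we claim no novelty for its consequences for the curve. Our proof combines Furstenberg's idea of magnifying a large slice \cite{F70} with an entropy form of Kaufman's projection argument \cite{K68}.

\begin{prop}\label{sqrt}
Let $\lambda>1$ and $\epsilon>0$. For admissible $z$, put
$$\Gamma_t(x)=e\Big(\re\sum_{n=0}^{t-1}z_n\lambda^ne(b^nx)\Big).$$
There are constants $C_0=C_0(b,\lambda,K)$ and $C=C(b,\lambda,K,\epsilon)$ such that for all $t\ge1$ and $\nu\in\Z$,
\begin{align}
\sum_{|p|>C_0(\lambda b)^t}|\widehat\Gamma_t(p)|&\le C\,b^t\exp(-\lambda^t),\label{band}\\
\sum_{p\equiv\nu\ (\mathrm{mod}\ b^t)}|\widehat\Gamma_t(p)|^2&\le C\,b^{-(1-\epsilon)t}.\label{classes}
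\end{align}
\end{prop}

The sums in \eqref{classes} add up to $1$ over the $b^t$ residue classes, so the exponent is sharp. The passage from a count of overlaps to an $L^2$ bound follows the method of Tsujii \cite{T08} and Faure \cite{F11} for transfer operators.

\section{Proof of results from Subsection \ref{twoestimates}}\label{tools}

\subsection{Proof of Lemma \ref{count}}

In this subsection, logarithms and entropies are in base $b$. Let $M_n=M_n(\kappa)$ be the maximum of the count over all $z$ and $J$. A translation of the variable in $S^n_z$ can be absorbed into $z$. If $P,U$ are integers and $z^{(l)}=(z_{l+1},z_{l+2},\dots)$, then
\begin{equation}\label{cocycle}
S_z^{l+k}(P+b^lU)=S^l_z(P)+\kappa^lS^k_{z^{(l)}}(b^{-l}P+U).
\end{equation}
Hence $M_{l+k}\le CM_lM_k$, and the limit $\mathsf g(\kappa)=\lim n^{-1}\log M_n$ exists. With $\tau=\log(1/\kappa)$, we must show that
\begin{equation}\label{goal}
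\mathsf g(\kappa)\le\max\{0,1-\tau\}.
\end{equation}
We first do this under a transversality hypothesis. Put $\Delta_{U,V}(x)=S^k_z(x+U)-S^k_z(x+V)$.

\begin{itemize}
\item[(T)] There are numbers $c_j>0$ and $m_j=b^{o(j)}$ with the following property. For all admissible $z$, real $x$ and $u\in\Z/b^j\Z$, there is a set $\mathcal E(z,x,u)\subset\Z/b^j\Z$ of size at most $m_j$ such that
$$|\Delta_{U,V}(x)|+|\Delta_{U,V}'(x)|\ge c_j$$
whenever $k\ge j$, $U\equiv u \pmod{b^j}$ and $V\bmod b^j\notin\mathcal E(z,x,u)$.
\end{itemize}

{\bf Step 1: (T) implies \eqref{goal}.} We may assume that $\mathsf g=\mathsf g(\kappa)>0$. For each $n$, choose $z$ and $J$ attaining $M_n$, and let $I=\sum_{l=1}^nI_lb^{l-1}$ be uniformly distributed on the $M_n$ solutions. Write $I_{(l,l']}$ for the block of digits $I_{l+1},\dots,I_{l'}$, regarded as an integer in $[0,b^{l'-l})$.

Pass to a subsequence of $n$ along which the limit
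$$\mathsf H(k)=\lim_n\frac1n\sum_{l=0}^{n-k}H(I_{(l,l+k]})$$
exists for every $k$. The function $\mathsf H$ is subadditive, so $\mathsf H(k)/k$ tends to some $\mathsf h\in[0,1]$. Since $H(I)=\mathsf gn+o(n)$, the chain rule gives
\begin{equation}\label{chain}
\lim_n\frac1n\sum_{l=0}^{n-k}H(I_{(l,l+k]}\mid I_{(0,l]})=k\mathsf g.
\end{equation}

Fix $j$, let $k$ be large in terms of $j$, and put $k'=\lfloor\tau k\rfloor$. For $k'\le l\le n-k$, set
$$P=I_{(0,l]},\qquad X=b^{-l}P,\qquad Y=I_{(l-k',l]}=\lfloor b^{k'}X\rfloor,\qquad U=I_{(l,l+k]}.$$
Given $P$, let $V$ be an independent copy of $U$. By \eqref{cocycle}, the value $S^k_{z^{(l)}}(X+U)$ lies in an interval of length $C\kappa^k$ determined by $P$, and the same holds for $V$. Forming $\Delta_{U,V}$ with the sequence $z^{(l)}$, we get
\begin{equation}\label{close}
|\Delta_{U,V}(X)|\le C\kappa^k.
\end{equation}
The same reasoning with $j$ in place of $k$ shows that, given $P$, the residue $V\bmod b^j$ takes at most $CM_j$ values.

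Let $\pi_l$ be the probability of the event $\mathcal B=\{V\bmod b^j\in\mathcal E(z^{(l)},X,U\bmod b^j)\}$. Conditioning on whether $\mathcal B$ occurs, we find
$$H(I_{(l,l+j]}\mid P)=H(V\bmod b^j\mid P,U)\le1+\log m_j+(1-\pi_l)\log(CM_j).$$
Average over $l$ and use \eqref{chain}. Since $\log(CM_j)=j\mathsf g+o(j)$ and $\mathsf g>0$, we obtain
$$\limsup_n\frac1n\sum_l\pi_l\le\epsilon_j,$$
where $\epsilon_j$ does not depend on $k$ and tends to $0$ as $j\to\infty$.

Outside $\mathcal B$, hypothesis (T) and \eqref{close} give $|\Delta'_{U,V}(X)|\ge c_j/2$. Since $|\Delta_{U,V}''|\le C$, we can cut $[0,1]$ into $O_j(1)$ intervals, on each of which $\Delta_{U,V}'$ varies by at most $c_j/4$. Within each of them, the set where $|\Delta_{U,V}|\le C\kappa^k$ and $|\Delta_{U,V}'|\ge c_j/2$ has diameter $O_j(\kappa^k)=O_j(b^{-k'})$. Thus, outside $\mathcal B$, the pair $(U,V)$ leaves only $O_j(1)$ possibilities for $Y$. It follows that $H(Y\mid U,V)\le C_j+\pi_lk'$.

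On the other hand, $H(V\mid Y,U)\ge H(V\mid P,U)=H(U\mid P)$. Therefore
$$H(Y,U)+H(U\mid P)\le H(Y,U,V)\le2H(U)+C_j+\pi_lk'.$$
The pair $(Y,U)$ is a block of $k+k'$ consecutive digits. Averaging over $l$ gives
$$\mathsf H(k+k')+k\mathsf g\le2\mathsf H(k)+C_j+\epsilon_jk'.$$
Divide by $k$, let $k\to\infty$, and then let $j\to\infty$. The result is $\mathsf g\le(1-\tau)\mathsf h$, which implies \eqref{goal}.

\vskip.125in

{\bf Step 2: (T) holds if $K^2\kappa/(1-\kappa)<\sin(\pi/b)$.} Take $\mathcal E=\{u\}$, and let $p\le j$ be the least integer with $U\not\equiv V\pmod{b^p}$. Then $\Delta_{U,V}(x)=\re\sum_{l=p}^kd_l\,e(x/b^l)$, where $|d_p|\ge2K^{-1}\kappa^p\sin(\pi/b)$ and $|d_l|\le2K\kappa^l$. The vector $(\Delta_{U,V},\,b^p\Delta'_{U,V}/2\pi)$ therefore has length at least $|d_p|-\sum_{l>p}|d_l|\gtrsim\kappa^p$, as required.

\vskip.125in

{\bf Step 3: (T) holds if $\mathsf g(\kappa/b)=0$.} We have $(S^k_z)'=2\pi\widetilde S^k$, where $\widetilde S^k$ is the sum formed with the ratio $\kappa/b$ and the admissible sequence $\mathrm iz$. For $k\ge j$ we have $|\widetilde S^k-\widetilde S^j|\le C_1(\kappa/b)^j$. Take
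$$\mathcal E(z,x,u)=\{v:\ |\widetilde S^j(x+u)-\widetilde S^j(x+v)|\le(2C_1+1)(\kappa/b)^j\}.$$
This set has $O(M_j(\kappa/b))=b^{o(j)}$ elements. If $V\bmod b^j$ lies outside it, then $|\Delta'_{U,V}(x)|\ge(\kappa/b)^j$.

\vskip.125in

To finish, choose $m\ge1$ so large that Step 2 applies to $\kappa/b^m$. The ratios $\kappa/b^m,\dots,\kappa/b$ are all smaller than $1/b$, so for them \eqref{goal} says that $\mathsf g=0$. Steps 1 and 3 give this conclusion for each of them in turn, and then give \eqref{goal} for $\kappa$. \qed

\subsection{Proof of Proposition \ref{sqrt}}

The function $\Gamma_t$ is entire, and it is bounded by $\exp(C\lambda^t)$ in the strip $|\operatorname{Im}x|\le b^{-t}$. Hence $|\widehat\Gamma_t(p)|\le\exp(C\lambda^t-2\pi|p|b^{-t})$, which gives \eqref{band}.

To prove \eqref{classes}, put
$$u_t(x)=b^{-t}\sum_{i=0}^{b^t-1}e(-\nu i/b^t)\,\Gamma_t\Big(\frac{x+i}{b^t}\Big)=\sum_{p\equiv\nu\ (\mathrm{mod}\ b^t)}\widehat\Gamma_t(p)\,e(px/b^t).$$
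Then $|u_t|$ is $1$-periodic, and the left side of \eqref{classes} is $\|u_t\|^2$, the norm being that of $L^2[0,1]$. Splitting the index modulo $b^k$ gives
\begin{equation}\label{recursion}
u_{t+k}(x)=b^{-k}\sum_{i=0}^{b^k-1}e(-\nu i/b^{t+k})\,e(\Psi_i(x))\,u_t\Big(\frac{x+i}{b^k}\Big),
\end{equation}
where
$$\Psi_i(x)=\lambda^{t+k}\re\sum_{l=1}^kz_{t+k-l}\,\lambda^{-l}e\Big(\frac{x+i}{b^l}\Big).$$

Let $A=\lambda^t$ and $\kappa=1/(\lambda b)<1/b$. For fixed $x_0$ we have $\Psi_i'(x_0)=2\pi\lambda^{t+k}S^k_{z'}(i)$ with an admissible $z'$, and $\lambda^{t+k}\kappa^k=Ab^{-k}$. By Lemma \ref{count}, we can fix $k$, depending only on $b,\lambda,K,\epsilon$, so that no point lies in more than $\frac14b^{\epsilon k}$ of the intervals
\begin{equation}\label{windows}
\Psi_i'(x_0)+[-2C_0Ab^{-k},\,2C_0Ab^{-k}],\qquad0\le i<b^k.
\end{equation}

Let $\tilde u_t$ be the part of $u_t$ with frequencies $|p/b^t|\le C_0A$. By \eqref{band}, replacing $u_t$ by $\tilde u_t$ in \eqref{recursion} causes a uniform error $O(b^te^{-A})$. The function $\sum_i|\tilde u_t((x+i)/b^k)|^2$ is $1$-periodic, with mean at most $b^k\|u_t\|^2$.

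Take a Schwartz function $\zeta$ with $\|\zeta\|_{L^2(\R)}=1$ and $\widehat\zeta$ supported in $[-1,1]$. Set $\zeta_{x_0}(x)=A^{3/8}\zeta(A^{3/4}(x-x_0))$. Whenever $|u|$ is $1$-periodic,
$$\|u\|^2=\int_0^1\int_\R|\zeta_{x_0}(x)u(x)|^2\,dx\,dx_0.$$
Multiply \eqref{recursion}, with $\tilde u_t$ in place of $u_t$, by $\zeta_{x_0}$, and replace each $\Psi_i$ by its linearization at $x_0$. This changes $e(\Psi_i(x))$ by
$$O(A|x-x_0|^2)=O\big(A^{-1/2}|A^{3/4}(x-x_0)|^2\big).$$
The total change therefore has norm $O(A^{-1/2}\|u_t\|)$ in $L^2(dx\,dx_0)$.

After this replacement, the Fourier transform in $x$ of the $i$-th term is supported within $C_0Ab^{-k}+A^{3/4}$ of $\Psi_i'(x_0)$. For large $t$, this is inside the $i$-th interval in \eqref{windows}. Plancherel's theorem and the bound on the overlap now give
$$\|u_{t+k}\|\le\Big(\tfrac12b^{-(1-\epsilon)k/2}+O(A^{-1/2})\Big)\|u_t\|+O(b^te^{-A}).$$
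Thus the numbers $v_t=b^{(1-\epsilon)t/2}\|u_t\|$ satisfy $v_{t+k}\le v_t+O(b^{2t}\exp(-\lambda^t))$ for all $t\ge t_0(b,\lambda,K,\epsilon)$. The errors are summable and $\|u_t\|\le1$, so $v_t$ is bounded. \qed

\section{Proofs of Theorems \ref{main} and \ref{increments}}\label{mainproof}

\subsection{The normalized increment}\label{normal}

In this subsection $0<\alpha<1$ is arbitrary. Put
$$a=b^{-\alpha},\qquad\gamma=\frac1{ab}=b^{-(1-\alpha)},\qquad L=\frac{1-\alpha}{\alpha},$$
so that $a^L=\gamma$. Given $\delta=h/q\le1/2$, let $N\ge0$ be the largest integer with $b^N\delta\le1/2$. Then
\begin{equation}\label{scales}
q\ge b^N,\qquad a^N\approx\delta^\alpha,\qquad\gamma^N/(2b)\le a^{-N}\delta\le\gamma^N.
\end{equation}
Define
$$F(x)=a^{-N}(W(x+\delta)-W(x))=\re\sum_{n\ge0}c_n\,e(b^nx),\qquad c_n=a^{n-N}e(\theta_n)(e(b^n\delta)-1).$$
We have $|c_n|\approx\gamma^{N-n}$ for $n\le N$, and $|c_n|\le2a^{n-N}$ for all $n$. Summing geometric series, we get, for $0\le k,T\le N$ and each integer $R\ge1$,
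\begin{equation}\label{tails}
\sum_{n<N-k}|c_n|+\sum_{n>N+Lk}|c_n|\lesssim\gamma^k,\qquad
\sum_{T\le n\le N+Lk}|c_n|\,b^{R(n-T)}\lesssim\gamma^k\,b^{R(N+Lk-T)}.
\end{equation}

The next lemma collects the cases in which aliasing does no harm.

\begin{lemma}\label{coarse}
Let $0\le m\le N$, $y\in\R$ and $\epsilon>0$.
\begin{itemize}
\item[(a)] The set $\{x\in[0,1]:|F(x)-y|\le\gamma^m\}$ has measure $\lesssim b^{\epsilon m}\gamma^m$.
\item[(b)] Suppose that $b^m$ divides $q$, or that $q/\gcd(q,b^{N-m})\ge b^{m/\alpha}$. Then
$$\PR_j(|F(j/q)-y|\le\gamma^N)\lesssim b^{\epsilon m}\gamma^m.$$
\end{itemize}
\end{lemma}

\begin{proof}
Let $m\le T\le N$, and consider $F(x+i/b^T)$ as a function of the integer $i$. The terms with $n\ge T$ are constant. The terms with $T-m\le n<T$ add up to $\gamma^{N-T}S^m_z(i)$, with $\kappa=\gamma$ and $z$ admissible for some $K=K(b)$. The remaining terms are $O(\gamma^{N-T+m})$. By Lemma \ref{count},
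$$b^{-m}\,\#\{0\le i<b^m:\ |F(x+i/b^T)-y|\le\gamma^{N-T+m}\}\lesssim b^{\epsilon m}\gamma^m.$$
Taking $T=N$ and integrating in $x$ gives (a). If $b^m$ divides $q$, taking $T=m$ and averaging over $x=j/q$ gives (b).

Now suppose that $q'=q/\gcd(q,b^{N-m})\ge b^{m/\alpha}$. By \eqref{tails}, we can write $F(x)=F^\flat(b^{N-m}x)+O(\gamma^m)$, where $F^\flat$ is $1$-periodic and $|(F^\flat)'|\lesssim\gamma^mb^{m/\alpha}\le\gamma^mq'$. The point $b^{N-m}j/q$ is uniformly distributed on the multiples of $1/q'$ in $\T$. So the proportion in (b) is at most the measure of $\{|F-y|\le C\gamma^m\}$, and (a) applies.
\end{proof}

\subsection{Cancellation for an arbitrary modulus}

The following estimate is the main step of the paper.

\begin{prop}\label{shell}
Let $3/4\le\alpha<1$. There is $\sigma>0$ with the following property. Fix $c_*>0$, and let $\widehat\psi$ be smooth and supported in $\{1/2\le|\xi|\le2\}$. Then for $c_*\gamma^N\le\rho\le1$ and all $y\in\R$,
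$$\left|\frac1\rho\,\EX_j\,\psi\Big(\frac{F(j/q)-y}\rho\Big)\right|\lesssim\rho^\sigma.$$
The constant is uniform when $\widehat\psi$ ranges over a bounded subset of $C^\infty$.
\end{prop}

\begin{proof}
Choose $0\le k\le N$ with $\rho\approx\gamma^k$. We may assume that $k$ is large. Call a quantity \emph{negligible} if it is $O_R(b^{-Rk})$ for every $R$. Fix $0<\tau<1/(2-\alpha)$ and $0<\epsilon<1$, and put
$$t=\lfloor\tau k\rfloor,\qquad T=N-k+t,\qquad w=\gamma^{k-t}.$$
Split the series as
$$F(x)=F_0(x)+F_1(b^{N-k}x)+F_2(b^Tx).$$
Here $F_1$ collects the terms with $N-k\le n<T$, $F_2$ those with $T\le n\le N+Lk$, and $F_0$ the rest. All three functions are $1$-periodic, and $|F_0|+|F_1|\le C_1w$.

Take $\chi\in C_c^\infty(\R)$ with $0\le\chi\le1$ and $\chi=1$ on $[-C_1-1,C_1+1]$. Wherever $\chi((F_2(b^Tx)-y)/w)\ne1$, we have $|F(x)-y|\ge w$. Since $w/\rho\approx\gamma^{-t}$ and $\psi$ decays rapidly, we may insert this cutoff with a negligible error. By Fourier inversion for $\psi$, it then suffices to bound
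$$\Sigma=\EX_j\;e(\xi F_0(j/q))\;\Gamma(b^{N-k}j/q)\;g(b^Tj/q),\qquad|\xi|\approx\gamma^{-k},$$
where
$$\Gamma=e(\xi F_1),\qquad g=\chi\Big(\frac{F_2-y}w\Big)\,e(\xi F_2).$$
We treat the three factors in turn.

By \eqref{tails}, the Fourier coefficients of $\xi F_0$ have bounded $\ell^1$ norm. The same is then true of $e(\xi F_0)$. At the cost of a constant, we may therefore replace the first factor by a single character $e(\eta j/q)$, with $\eta\in\Z$ arbitrary.

Since $|\xi c_{N-k+n}|\approx\gamma^{-n}$ for $0\le n<t$, the function $\Gamma$ is of the form treated in Proposition \ref{sqrt}, with $\lambda=1/\gamma$. We have $(\lambda b)^t=b^{(2-\alpha)t}$ and $(2-\alpha)\tau<1$. By \eqref{band}, we may discard the frequencies of $\Gamma$ outside $(-b^k/2,b^k/2)$ with a negligible uniform error.

Put $B=b^{k-t+Lk}$. By \eqref{tails}, $|F_2^{(R)}|\lesssim\gamma^kB^R$ for each $R\ge1$. Both $|\xi|$ and $1/w$ are $O(\gamma^{-k})$, so $|g^{(R)}|\lesssim B^R$. We may thus discard the frequencies of $g$ of size larger than $b^{\epsilon k}B$, again with a negligible uniform error. Also, $g(b^Tx)$ vanishes unless $|F(x)-y|\lesssim w$. Hence Lemma \ref{coarse}(a) gives
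$$\|g\|_{L^2(\T)}^2\lesssim b^{\epsilon k}\gamma^{k-t}.$$

After these reductions, the average over $j$ equals
\begin{equation}\label{poisson}
\sum_{\nu\in\mathcal N}\ \sum_{\substack{|p|\le b^{\epsilon k}B\\|\nu-b^tp|<b^k/2}}\widehat g(p)\,\widehat\Gamma(\nu-b^tp),\qquad
\mathcal N=\{\nu\in\Z:\ \eta+b^{N-k}\nu\equiv0\ (\mathrm{mod}\ q)\}.
\end{equation}
Distinct elements of $\mathcal N$ differ by at least $q/b^{N-k}\ge b^k$. This is the only property of $q$ that we use. It implies that each $p$ occurs in \eqref{poisson} with at most one $\nu$. Moreover, every $\nu$ that occurs satisfies $|\nu|\lesssim b^{k+Lk+\epsilon k}$, so there are $O(b^{(L+\epsilon)k})$ of them. By the Cauchy--Schwarz inequality and \eqref{classes}, the squared modulus of \eqref{poisson} is
$$\lesssim\|g\|_{L^2(\T)}^2\cdot b^{(L+\epsilon)k}\cdot b^{-(1-\epsilon)t}\lesssim\gamma^{k-t}\,b^{Lk-t+3\epsilon k}.$$
We conclude that $\rho^{-2}|\Sigma|^2\lesssim b^{Ek}$, where
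$$E=2(1-\alpha)-(1-\alpha)(1-\tau)+L-\tau+3\epsilon=\frac1\alpha-\alpha-\alpha\tau+3\epsilon.$$
The function $\frac1\alpha-\alpha-\frac\alpha{2-\alpha}$ is decreasing, and equals $-1/60$ at $\alpha=3/4$. So $E<0$ when $\tau$ is close to $1/(2-\alpha)$ and $\epsilon$ is small. This proves the proposition.
\end{proof}

\subsection{Proof of Theorem \ref{increments}}

Decrease the exponent $\sigma$ of Proposition \ref{shell}, if necessary, so that $\alpha(1+\sigma)<1$. In particular $\sigma<1$.

Fix Schwartz functions $\varphi_-\le\mathbf 1_{[-1,1]}\le\varphi_+$ with compactly supported Fourier transforms and positive integrals. For example, let $\zeta$ be a real Schwartz function with compactly supported Fourier transform and $|\zeta|\le\zeta(0)=1$. Then $\varphi_-(u)=(1-u^2)\zeta(Mu)^2$ and $\varphi_+(u)=2\zeta(u/M)^2$ will do for large $M$. Let $c=\int\varphi_-/\int\varphi_+$, and put
$$Q_\pm(\rho)=\frac1\rho\,\EX_j\,\varphi_\pm\Big(\frac{F(j/q)-y}\rho\Big)=\int\widehat\varphi_\pm(\rho\xi)\;\EX_j\,e\big(\xi(F(j/q)-y)\big)\,d\xi.$$
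Then
$$Q_-(\rho)\le\rho^{-1}\,\PR_j(|F(j/q)-y|\le\rho)\le Q_+(\rho).$$

Let $\gamma^N/(2b)\le\rho\le\rho'\le1$. Decompose the integral smoothly into the region $|\xi|\le2$ and the shells $2^{i-1}\le|\xi|\le2^{i+1}$, $i\ge1$. Only shells with $2^i\lesssim1/\rho$ occur. By Proposition \ref{shell}, applied at the scale $2^{-i}$, the $i$-th shell contributes $O(2^{-i\sigma})$. Hence
$$Q_+(\rho)\lesssim1.$$

Next, the multiplier $\widehat\varphi_-(\rho\xi)-c\,\widehat\varphi_+(\rho'\xi)$ vanishes at the origin, so it is $O(\rho')$ for $|\xi|\le2$. After the $i$-th shell is rescaled to unit size, the multiplier and each of its derivatives are $O(\min\{1,2^i\rho'\})$ there. Therefore
$$|Q_-(\rho)-c\,Q_+(\rho')|\lesssim\rho'+\sum_{i\ge1}\min\{1,2^i\rho'\}\,2^{-i\sigma}\lesssim(\rho')^\sigma.$$

Now take $\rho=a^{-N}v$ and $\rho'=a^{-N}v'$, and replace $y$ by $a^{-N}y$. By \eqref{scales}, the last two displays give \eqref{upper} and \eqref{flat}. If $\rho>1$ then \eqref{upper} is trivial, and if $\rho'>1$ then the right side of \eqref{flat} is negative for large $C$. \qed

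\subsection{From increments to energy}\label{energy}

Here again $0<\alpha<1$ is arbitrary. For $h\in\Z^{d-1}$, put $\delta_h=|h|_\infty/q$, and let $j$ be uniform on $\Z^{d-1}\cap[0,q)^{d-1}$. For $1/q\le r\le1/2$, define
$$\Pi(r,v)=q^{1-d}\sum_{0<\delta_h\le r}\PR\left(\left|f\left(\tfrac{j+h}q\right)-f\left(\tfrac jq\right)\right|\le v\right).$$
For each such $h$, the point $j+h$ leaves the cube with probability $O(r)$. Hence
\begin{equation}\label{sandwich}
\Co_q(r)\le\Pi(r,r)\le\Co_q(\sqrt d\,r)+O(r^d).
\end{equation}
Choose a coordinate $i$ with $|h_i|=|h|_\infty$, and condition on the other coordinates of $j$. Since $W$ is periodic, the probability in the definition of $\Pi$ becomes an average of the numbers $\mathrm p_{q,|h|_\infty}(y,v)$. The distribution of $y$ in this average does not depend on $v$.

\begin{lemma}\label{transfer}
Let $\beta>0$. Suppose that $\mathrm p_{q,h}(y,h/q)\lesssim(h/q)^\beta$ for all $q\in\mathcal Q$, $1\le h\le q/2$ and $y\in\R$. Then $\Co_q(r)\lesssim r^{d-1+\beta}$ for all $q\in\mathcal Q$ and $r>0$, and $\dim(f,\mathcal Q)\ge\min\{d,d-1+\beta\}$.
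\end{lemma}

\begin{proof}
We may assume that $1/q\le r\le1/2$. Covering an interval of length $2r$ by $O(r/\delta_h)$ intervals of length $2\delta_h$, we get
$$\Pi(r,r)\lesssim q^{1-d}\sum_{0<\delta_h\le r}r\,\delta_h^{\beta-1}\lesssim r^{d-1+\beta}.$$
Now use \eqref{sandwich} and \eqref{layer}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bound on $\Co_q$ follows from \eqref{upper} and Lemma \ref{transfer} with $\beta=1-\alpha$.

For the lower bound, let $0<\eta<1$. By H\"older continuity, the graph of $f$ is covered by $O(\eta^{-1}r^{1-d})$ disjoint boxes with base of side $r$ and height $\eta r^\alpha$. Counting the pairs of samples that share a box, by the Cauchy--Schwarz inequality, we find
$$\Pi(r,\eta r^\alpha)\ge c\,\eta\,r^{d-1}-q^{1-d}.$$
Suppose that $r\le\eta r^\alpha$. Apply \eqref{flat} with $v=r$ and $v'=\eta r^\alpha$, average in $y$, and sum over $h$. Since $\alpha(1+\sigma)<1$,
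\begin{align*}
\frac{\Pi(r,r)}r&\ge c\,\frac{\Pi(r,\eta r^\alpha)}{\eta r^\alpha}-C(\eta r^\alpha)^\sigma\,q^{1-d}\sum_{0<\delta_h\le r}\delta_h^{-\alpha(1+\sigma)}\\
&\ge r^{d-1-\alpha}\left(c'-C'\eta^{-1}(qr)^{1-d}-C'\eta^\sigma\right).
\end{align*}
Fix $\eta$ with $C'\eta^\sigma\le c'/4$. Then $\Pi(r,r)\gtrsim r^D$ whenever $qr$ is large and $r$ is small. Since $D<d$, \eqref{sandwich} gives $\Co_q(r)\gtrsim r^D$ for $C_2/q\le r\le r_0$, with suitable constants $C_2$ and $r_0\le1$. By monotonicity, the bound holds for $C/q\le r\le1$, where $C=C_2/r_0$.

For large $q$, the estimates for the energy follow from \eqref{layer}. For bounded $q$ they are trivial.
\end{proof}

\section{Proof of Theorem \ref{allalpha}}

The upper bound $\dim(f,\mathcal Q)\le D$ holds for every $\mathcal Q$ by \cite[Lemma 8]{B22}. Indeed, the graph is covered by $O(r^{-D})$ sets of diameter $r$, so that $I_s(G_q(f))\ge r^{-s}(cr^D-q^{1-d})$ for $r\le1$. For $s>D$ this makes the energies unbounded.

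For the lower bounds, we use the notation of Subsection \ref{normal}. By \eqref{scales} and Lemma \ref{transfer}, the inequality $\dim(f,\mathcal Q)\ge d-1+\mu(1-\alpha)$, where $0<\mu\le1$, follows once we know that for every $\epsilon>0$,
\begin{equation}\label{need}
\sup_y\PR_j\left(|F(j/q)-y|\le\gamma^N\right)\lesssim b^{\epsilon N}\gamma^{\mu N}\qquad(q\in\mathcal Q,\ 1\le h\le q/2).
\end{equation}

\subsection{Prescribed phases}

If $q$ is a power of $b$, then $b^N$ divides $q$. Lemma \ref{coarse}(b) with $m=N$ gives \eqref{need} with $\mu=1$. This proves (i).

For (iii), put $\mu=1/(2+L\log_2b)$ and $m=\lfloor\mu N\rfloor$. We claim that one of the two hypotheses of Lemma \ref{coarse}(b) holds. Let $q_1=\gcd(q,b^{N-m})$, and suppose that $q/q_1<b^{m/\alpha}$. Since $q\ge b^N$, the integer $b^{N-m}/q_1$ is less than $b^{Lm}$. All its prime factors divide $b$, so it divides $b^{m'}$, where $m'=\lfloor Lm\log_2b\rfloor$. Hence $b^{N-m-m'}$ divides $q_1$, and $N-m-m'\ge m$. So $b^m$ divides $q$, which proves the claim. We obtain \eqref{need} with this value of $\mu$, which is (iii).

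\subsection{Random phases}

We bound high moments by an argument of local nondeterminism type, in the sense of Berman \cite{Be73}. If $q\ge b^{N/\alpha}$, then \eqref{need} holds with $\mu=1$ by Lemma \ref{coarse}(b). So assume that $q<b^{N/\alpha}$. Fix $\epsilon>0$ and an integer $p\ge1$, and put $A=b^{\epsilon N}$ and $\rho=\gamma^N$. With $Q_+$ as in the proof of Theorem \ref{increments}, we claim that
\begin{equation}\label{moment}
\EX_\theta\,Q_+(\rho)^p\lesssim(N+2)^MA^p,\qquad M=\lceil2p/\epsilon\rceil.
\end{equation}

Let $x_1,\dots,x_p$ be independent and uniform on $\{j/q:0\le j<q\}$. For $\xi\in\R^p$, set
$$T_n(\xi)=|c_n|\,\Big|\sum_{i=1}^p\xi_i\,e(b^nx_i)\Big|.$$
The moduli of $c_0,\dots,c_N$ are deterministic, and their arguments are uniform and independent of each other and of the remaining terms. If $\widehat\varphi_+$ is supported in $[-R,R]$, it follows that
$$\EX_\theta\,Q_+(\rho)^p\lesssim\EX_x\int_{|\xi|_\infty\le R/\rho}\ \prod_{n=0}^N|J_0(2\pi T_n(\xi))|\,d\xi.$$
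The Bessel function satisfies $|J_0(2\pi T)|\le\min\{1,T^{-1/2}\}$. So the integrand is at most $A^{-M/2}\le\rho^p$, unless $T_n(\xi)\le A$ for all $n\le N$ outside some set $Z$ of at most $M$ indices. There are at most $(N+2)^M$ such sets. It is therefore enough to show, for fixed $Z$, that the symmetric convex body
$$\mathcal K=\{\xi:\ |\xi|_\infty\le R/\rho,\ T_n(\xi)\le A\text{ for all } n\le N,\ n\notin Z\}$$
has expected volume $O(A^p)$.

Among parallel sections of a symmetric convex body, the central one is the largest. Hence the volume is at most $\prod_i2R_i$, where
$$R_i=\max\{|\xi_i|:\ \xi\in\mathcal K,\ \xi_{i+1}=\dots=\xi_p=0\}$$
depends only on $x_1,\dots,x_i$. Condition on $x_1,\dots,x_{i-1}$. Let $C_3$ be a large constant, let $0\le m\le N$, and suppose that $R_i\ge C_3A\gamma^{-m}$. Then the vector
$$\big(e(b^nx_i)\big)_{n\in[N-m,N]\setminus Z}$$
is within $O(1/C_3)$, in the maximum norm, of a fixed real subspace of dimension less than $p$. It therefore lies in one of $O(1)$ fixed balls of radius $O(1/C_3)$.

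Write $\|\cdot\|$ for the distance to $\Z$. If $x$ and $x'$ give vectors in the same ball, then $\|b^n(x-x')\|\le1/(2b)$ for all the indices $n$ involved. For each such $n$, this forces $\|b^{n+1}(x-x')\|=b\|b^n(x-x')\|$. So on a run $n_1\le n\le n_2$ of consecutive indices, $\|b^{n_1}(x-x')\|\le b^{-(n_2-n_1+1)}$. Consequently the block of base $b$ digits of $x$ in the positions $n_1+1,\dots,n_2+1$ takes at most three values.

There are at most $M+1$ runs and at most $M$ other positions. Thus the digits of $x_i$ in the positions $N-m+1,\dots,N$ take $O(1)$ values. This confines $x_i$ to $O(b^{N-m})$ intervals of length $b^{-N}$. Since $q\ge b^N$, the conditional probability that $R_i\ge C_3A\gamma^{-m}$ is $O(b^{-m})$. As $R_i\le R\gamma^{-N}$ and $b\gamma>1$, we get
$$\EX(R_i\mid x_1,\dots,x_{i-1})\lesssim A\sum_{m=0}^N(b\gamma)^{-m}\lesssim A.$$
This proves \eqref{moment}.

By Markov's inequality, $Q_+(\rho)>A^2$ with probability $O((N+2)^Mb^{-\epsilon pN})$. Since $F$ is bounded, we need only consider $O(\gamma^{-N})$ values $y\in\gamma^N\Z$. For a given $N$ there are then $O(b^{3N/\alpha})$ triples $(q,h,y)$. Choose $p>4/(\alpha\epsilon)$ and apply the Borel--Cantelli lemma. Almost surely, \eqref{need} holds with $\mu=1$, with $2\epsilon$ in place of $\epsilon$, and with a random constant. Letting $\epsilon\to0$ along a sequence proves (ii). \qed

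\section{Proof of Theorem \ref{drop}}\label{dropproof}

Keep the notation $a=b^{-\alpha}$ and $\gamma=1/(ab)$. The linear map $\Lambda(\varphi)=\sum_{i\ge0}a^{-i}\widehat\varphi(b^i)$ is continuous and nonzero on $C^\ell(\T)$, so the set $\{\Lambda\ne0\}$ is open and dense. On this set,
$$\widehat W_\varphi(b^n)=a^n(\Lambda(\varphi)+o(1)),$$
so $W_\varphi$ is not $C^1$. By \cite[Theorem F]{LPTX}, if $\varphi$ is a periodic $C^\ell$ function with $\ell>1$, then either $W_\varphi$ is $C^\ell$ or its graph has Hausdorff dimension $2-\alpha$. This proves the first assertion.

Let $\omega=\frac{1-\alpha}{(2-\alpha)(\ell-\alpha)}$, and note that $\omega>\frac{1-\alpha}{2\ell}\ge\alpha$ when $\alpha\le1/(2\ell+1)$. Fix $0<\omega'<\omega$ and $N_0$. Let $\mathcal U$ be the set of those $\varphi$ for which there is $q=b^N-1$, with $N\ge N_0$, such that
$$\#\left\{0\le j<q-1:\ \left|W_\varphi\left(\tfrac{j+1}q\right)-W_\varphi\left(\tfrac jq\right)\right|<\tfrac1q\right\}\ge q^{\omega'}.$$
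This set is open, and for such $q$ we have $I_s(G_q(W_\varphi))\gtrsim q^{s-2+\omega'}$. By Baire's theorem, applied to all $N_0$ and all rational $\omega'$, it suffices to show that every $\varphi$ with $\Lambda(\varphi)\ne0$ lies in the closure of $\mathcal U$. Constants below may depend on $\varphi$.

\subsection{Many small increments}

Let $q=b^N-1$ with $N$ large. Put $x_l(j)=b^{N-l}j/q\in\T$ and $\delta_l=b^{N-l}/q\in(b^{-l},2b^{-l}]$. Since $b^N\equiv1\pmod q$, every frequency is folded onto one of the first $N$. So $W_\varphi(\frac{j+1}q)-W_\varphi(\frac jq)$ equals $a^N/(1-a^N)$ times
$$F_\varphi(j)=\sum_{l=1}^Na^{-l}\left[\varphi(x_l(j)+\delta_l)-\varphi(x_l(j))\right].$$
The $l$-th term is $O(\gamma^l)$. The first $k$ terms add up to $P_k(x_k(j))$, where
$$P_k(x)=\sum_{l=1}^ka^{-l}\left[\varphi(b^{k-l}x+\delta_l)-\varphi(b^{k-l}x)\right].$$
This function has mean zero, satisfies $|P_k'|\lesssim b^k$, and has the Fourier coefficient
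$$\widehat P_k(b^{k-1})=\big(e(b^{N-1}/q)-1\big)\sum_{l=1}^ka^{-l}\widehat\varphi(b^{l-1}).$$
For large $k\le N$ this is bounded away from zero. Hence $\max P_k\ge c$ and $\min P_k\le-c$, with $c>0$ independent of $k$ and $N$.

Fix a large constant $k_0$. For $k\ge k_0$ we have $P_k(x)=P_{k_0}(b^{k-k_0}x)+O(\gamma^{k_0})$. So $P_k$ has a zero in every closed interval of length $b^{k_0-k}$.

Take $k=\lfloor N/(2-\alpha)\rfloor$, so that $b^k/q\lesssim\gamma^k$. As $j$ varies, $x_k(j)$ runs over all multiples of $1/q$. If $x_k(j)$ is within $1/q$ of a zero of $P_k$, then
\begin{equation}\label{near}
|F_\varphi(j)|\lesssim\gamma^k.
\end{equation}
Fix $\omega''\in(\omega',\omega)$, and put $m=\lfloor\omega''N\rfloor\le k$. The points $x_k(j)$ just found are $O(b^{-k})$-dense in $\T$, so the points $x_m(j)=b^{k-m}x_k(j)$ are $O(b^{-m})$-dense. We can therefore select a set $\mathcal J$ of $\gtrsim b^m$ indices satisfying \eqref{near}, for which the points $x_m(j)$ are $b^{-m}$-separated.

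\subsection{Making the increments vanish}

Take $\zeta\in C_c^\infty(-1/2,1/2)$ with $\zeta(0)=1$. For $j\in\mathcal J$, let $\psi_j(x)=\zeta(b^m(x-x_m(j)))$, regarded as a function on $\T$. These bumps have disjoint supports. If $\psi=\sum t_j\psi_j$, then the $l$-th term of $F_\psi$ is
$$O\big(a^{-l}\min\{1,b^{m-l}\}\max|t_j|\big).$$
These bounds decay geometrically on both sides of $l=m$. So there is a constant $l_0$ such that the terms with $|l-m|>l_0$ contribute at most $\frac12a^{-m}\max|t_j|$.

To each $j\in\mathcal J$, attach the points $x_l(j)$ with $0<|l-m|\le l_0$, and the points $x_l(j)+\delta_l$ with $|l-m|\le l_0$. Draw an arrow from $j$ to $j'$ if one of these points lies in the support of $\psi_{j'}$. Each $j$ has at most $4l_0+1$ outgoing arrows.

The point $x_m(j)+\delta_m$ is outside the support of $\psi_j$. A loop at $j$ thus forces $\|x_l(j)-x_m(j)\|\lesssim b^{-m}$ for some $l$ with $0<|l-m|\le l_0$, and hence
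$$\big\|(b^{|l-m|}-1)\,x_m(j)\big\|\lesssim b^{-m}.$$
By the separation of the points $x_m(j)$, this happens for only $O(1)$ indices. Delete them. What remains has bounded out-degree, so it contains a subset $\mathcal J'$ of size $\gtrsim b^m$ that spans no arrows.

Now use only the bumps with $j\in\mathcal J'$. The linear map $(t_j)_{j\in\mathcal J'}\mapsto(F_\psi(j))_{j\in\mathcal J'}$ has the form $-a^{-m}(\mathrm{Id}+\mathsf E)$, where $\mathsf E$ has norm at most $1/2$ on $\ell^\infty$. By \eqref{near}, we can solve the equations $F_\psi(j)=-F_\varphi(j)$, $j\in\mathcal J'$, with $|t_j|\lesssim a^m\gamma^k$. Since $\omega''<\omega$,
$$\|\psi\|_{C^\ell}\lesssim b^{(\ell-\alpha)m-(1-\alpha)k}\longrightarrow0\qquad\text{as } N\to\infty.$$
The function $W_{\varphi+\psi}$ takes equal values at $j/q$ and $(j+1)/q$ for all $j\in\mathcal J'$, and $|\mathcal J'|\gtrsim q^{\omega''}$. Hence $\varphi+\psi\in\mathcal U$ for large $N$, which completes the proof. \qed

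\end{document}
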